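# Diminishing Marginal Risk for Independent Losses: Two Characterizations of Second-Order Superquantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** One expects a loss to add less risk to a pool of independent losses as the pool grows. Superquantiles, also known as conditional values-at-risk (CVaR), need not behave this way. We determine the mixed superquantile measures of risk that do so for all independent square-integrable losses: they are those whose risk identifiers, at continuously distributed losses, have a log-concave distribution. This class has a largest member, the second-order superquantile at level zero. For independent losses with increasing failure rate, second-order superquantiles have the property at every level. Conversely, among the finite-valued mixed superquantile measures that give no weight to some interval of levels $(0,\alpha_0)$, only mixtures of second-order superquantiles and the expectation have it for all such losses. Consequences are drawn for the allocation of risk capital and for subset selection.

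**Keywords:** second-order superquantiles, conditional value-at-risk, spectral measures of risk, risk identifiers, submodularity, log-concavity, increasing failure rate, capital allocation

## 1 Introduction

Second-order superquantiles were introduced by Rockafellar and Royset [16], who developed their duality theory in [17] with optimization and regression in view. As measures of risk, they may look like one choice among many ways of averaging superquantiles. We show that a natural requirement on the pooling of independent losses singles them out.

Some notation is needed first. A loss $X$ has distribution function $F_X$, survival function $S_X=1-F_X$ and quantile function $q_X$. Its first-order and second-order superquantiles at level $\alpha\in[0,1)$ are

$$\mathcal R_\alpha(X)=\bar q_X(\alpha)=\frac1{1-\alpha}\int_\alpha^1q_X(\beta)\,d\beta,\qquad \bar{\mathcal R}_\alpha(X)=\frac1{1-\alpha}\int_\alpha^1\bar q_X(\beta)\,d\beta. \tag{1}$$

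Both are *mixed superquantile*, or spectral [1], measures of risk. These are the functionals

$$\mathcal R(X)=\int_{[0,1)}\bar q_X(\beta)\,d\lambda(\beta), \tag{2}$$

where the *weighting measure* $\lambda$ is a probability measure on $[0,1)$.

The requirement we study is

$$\mathcal R(X+Y+Z)+\mathcal R(Z)\le\mathcal R(X+Z)+\mathcal R(Y+Z). \tag{3}$$

It says that $X$ adds no more risk to the pool $Y+Z$ than to the smaller pool $Z$. It makes the risk of a pool a submodular function of its membership. In that case the Shapley value charges no group of members more than the group would need on its own.

Denault [8] observed that a coherent measure of risk satisfying (3) for all $X,Y,Z$ must be linear, as one sees from $Y=X=-Z$; see also the impossibility theorem in [7]. For *independent* losses this obstruction disappears, but superquantiles still fail. Sums of one, two and three independent fair signs have $\mathcal R_{1/2}$ equal to $1$, $1$ and $3/2$, so the second loss is free and the third is not.

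The independent first-order case has been studied in inventory theory, where the cost of a coalition of newsvendors is a multiple of $\mathcal R_\alpha(X)-E[X]$. Özen, Norde and Slikker [14] gave counterexamples and some positive cases. Chen, Gao, Hu and Wang [6] proved submodularity for independent demands with log-concave densities. Integrating over $\alpha$ extends their result to mixed superquantiles, so under that hypothesis the weighting plays no role.

We ask which weightings allow the hypothesis to be removed or weakened. There are two answers.

- Inequality (3) holds for all independent square-integrable losses if and only if the risk identifier of $\mathcal R$ at a continuously distributed loss has a log-concave distribution (Theorem 3.2). Among these mixed superquantile measures, $\bar{\mathcal R}_0$ is the largest (Theorem 3.3).
- Every $\bar{\mathcal R}_\alpha$ satisfies (3) for independent square-integrable losses with increasing failure rate (Theorem 4.2). If $\mathcal R$ is finite-valued and $\lambda$ vanishes on some interval $(0,\alpha_0)$, this property characterizes the mixtures of second-order superquantiles and the expectation (Theorem 4.3).

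Inequality (3) has the form of the entropy inequality of Kaimanovich and Vershik [11]; games built from entropies of sums are discussed by Madiman [13]. It differs from the submodularity of Wang and Yu [23], which concerns pointwise maxima and minima of losses. The sufficiency half of Theorem 3.2 rests on the known convexity criterion for $\Phi$-entropies [4, 12, 5]. The necessity half does not follow from that criterion, because (3) tests convexity only on translates of a single distribution function, and only after integration. We overcome this by building distributions with long chains of slowly varying atoms.

Section 2 sets up the framework. Section 3 treats arbitrary independent losses, and Section 4 those with increasing failure rate. Section 5 gives applications. Three supporting lemmas are proved in an appendix.

## 2 Marginal Risk Framework

We work in the space $\mathcal L^2$ of square-integrable random variables on a nonatomic probability space. All functionals considered depend only on distributions, so auxiliary independent variables can always be assumed available. We write $x_+=\max\{0,x\}$ and $\Pi_X(z)=E[(X-z)_+]$. By [18],

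$$\bar q_X(\beta)=\min_{c\in\mathbb R}\Big\{c+\frac{\Pi_X(c)}{1-\beta}\Big\}\quad\text{for }\beta\in(0,1), \tag{4}$$

and $c=q_X(\beta)$ is a minimizer.

A mixed superquantile measure is sublinear and monotone, with values in $(-\infty,\infty]$. By [17, Proposition 2.3], it can be written as

$$\mathcal R(X)=\int_0^1q_X(\beta)\varphi(\beta)\,d\beta,\qquad\varphi(\beta)=\int_{[0,\beta)}\frac{d\lambda(\alpha)}{1-\alpha}. \tag{5}$$

The *risk profile* $\varphi$ is a nondecreasing probability density on $(0,1)$, and every such density is a risk profile up to a null set. On $(0,1)$ we have $d\lambda(\beta)=(1-\beta)\,d\varphi(\beta)$.

Suppose that $\varphi$ is square integrable. Then $\mathcal R(X)\le\|\varphi\|_2\|X\|_2$, so $\mathcal R$ is Lipschitz continuous on $\mathcal L^2$ by sublinearity. A *risk identifier* at $W$ is a $Q\in\mathcal L^2$ such that $E[XQ]\le\mathcal R(X)$ for all $X$, with equality at $X=W$. When $F_W$ is continuous, the Hardy–Littlewood rearrangement inequality shows that $\varphi(F_W(W))$ is one. Its distribution does not depend on $W$.

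**2.1 Definition** (identifier distribution). *The identifier distribution of a mixed superquantile measure with risk profile $\varphi$ is the distribution of $\varphi(U)$, where $U$ is uniform on $(0,1)$. A distribution is called log-concave if it is a point mass or has a log-concave density.*

We use this definition whether or not $\varphi$ is square integrable. For $\mathcal R_\alpha$ with $\alpha>0$, the identifier distribution has two atoms. The profile of $\bar{\mathcal R}_\alpha$ is

$$\bar\varphi_\alpha(\beta)=\frac1{1-\alpha}\Big(\log\frac{1-\alpha}{1-\beta}\Big)_+$$

by [17, Theorem 2.4]. In particular, the identifier distribution of $\bar{\mathcal R}_0$ is standard exponential.

**2.2 Definition** (diminishing marginal risk). *A measure of risk has diminishing marginal risk if (3) holds for all mutually independent $X,Y,Z\in\mathcal L^2$.*

To compute marginal risks, let $\Phi(\beta)=\int_0^\beta\varphi(s)\,ds$. This function is convex and continuous on $[0,1]$. For a random variable $V$ with values in $[0,1]$, and for an interval $[s,t]\subset[0,1]$, put

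$$\operatorname{Ent}(V)=E[\Phi(V)]-\Phi(E[V]),\qquad J([s,t])=\frac{\Phi(s)+\Phi(t)}2-\Phi\Big(\frac{s+t}2\Big).$$

Both quantities are nonnegative.

**2.3 Proposition** (marginal risk formula). *For bounded independent $X$ and $Z$,*

$$\mathcal R(X+Z)-\mathcal R(Z)=E[X]+\int_{\mathbb R}\operatorname{Ent}\big(F_Z(z-X)\big)\,dz. \tag{6}$$

*If in addition $Z$ is integer-valued and $X$ is uniform on $\{0,1\}$, then*

$$\mathcal R(X+Z)-\mathcal R(Z)=\frac12+\sum_{j\in\mathbb Z}J\big([F_Z(j-1),F_Z(j)]\big). \tag{7}$$

**Proof.** Let $B$ have density $\varphi$. For bounded $W$, the variable $q_W(B)$ has mean $\mathcal R(W)$ and distribution function $\Phi\circ F_W$. Hence

$$\mathcal R(W)=\int_{\mathbb R}\big[1_{\{z\ge0\}}-\Phi(F_W(z))\big]\,dz. \tag{8}$$

Apply (8) to $W=X+Z$, for which $F_W(z)=E[F_Z(z-X)]$. Apply it also to $W=x+Z$ and average over the distribution of $X$, which gives a formula for $E[X]+\mathcal R(Z)$. Subtraction yields (6). In the integer case, the integrand of (6) equals $J([F_Z(j-1),F_Z(j)])$ on $[j,j+1)$. □

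## 3 Characterization Through Risk Identifiers

Formula (7) charges each atom of $Z$ for the interval of probability levels that it occupies. Adding a two-valued $Y$ averages those intervals. This leads to the following test, in which combinations of intervals are formed endpoint by endpoint.

**3.1 Proposition** (chain inequality). *Suppose that a mixed superquantile measure satisfies (3) for all independent $X,Y,Z$ with $X,Y$ two-valued and $Z$ finitely-valued. Let $I_k=[s_k,t_k]\subset[0,1]$, $k=0,\dots,n$, satisfy $t_{k-1}\le s_k$, with $I_0$ and $I_n$ single points. Then, for every $\eta\in(0,1)$,*

$$\sum_{k=1}^nJ\big(\eta I_{k-1}+(1-\eta)I_k\big)\le\sum_{k=0}^nJ(I_k)=\sum_{k=1}^n\big[\eta J(I_{k-1})+(1-\eta)J(I_k)\big]. \tag{9}$$

**Proof.** The equality holds because $J(I_0)=J(I_n)=0$. For an integer $L\ge2$, define an integer-valued $Z$ by

$$F_Z(-L)=0,\qquad F_Z(kL-1)=s_k,\quad F_Z(kL)=t_k\quad(0\le k\le n),\qquad F_Z((n+1)L-1)=1,$$

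with linear interpolation at the integers in between. For $k=0,\dots,n$, the value $kL$ occupies the interval $I_k$. Every other atom has mass at most $1/(L-1)$. By Lemma A.1, the sum in (7) for $Z$ tends to $\sum_kJ(I_k)$ as $L\to\infty$.

Let $X$ be uniform on $\{0,1\}$, and let $Y$ equal $L$ with probability $\eta$ and $0$ otherwise. Then

$$F_{Y+Z}(j)=\eta F_Z(j-L)+(1-\eta)F_Z(j).$$

For $k=1,\dots,n$, the value $kL$ of $Y+Z$ therefore occupies $\eta I_{k-1}+(1-\eta)I_k$. Since $J\ge0$, the sum in (7) for $Y+Z$ is at least the left side of (9). By (3), it is at most the sum for $Z$. Let $L\to\infty$. □

We can now give the first characterization. No smoothness of the profile is assumed.

**3.2 Theorem** (diminishing marginal risk for mixed superquantiles). *For a mixed superquantile measure $\mathcal R$ with risk profile $\varphi$, the following are equivalent.*

(i) *$\mathcal R$ has diminishing marginal risk.*

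(ii) *Inequality (3) holds for all independent $X,Y,Z$ with $X,Y$ two-valued and $Z$ finitely-valued.*

(iii) *Either $\varphi\equiv1$ on $(0,1)$, or $\varphi$ is continuously differentiable there and $\varphi'=1/b$ for a concave function $b:(0,1)\to(0,\infty)$.*

(iv) *The identifier distribution of $\mathcal R$ is log-concave.*

**Proof.** Clearly (i) implies (ii). The equivalence of (iii) and (iv) is Lemma A.3.

Suppose that (iii) holds. If $\varphi\equiv1$, then $\mathcal R$ is the expectation and (i) is trivial. Otherwise, let $X,Y,Z$ be bounded and independent. Since $F_{Y+Z}(z)=\int F_Z(z-y)\,dF_Y(y)$, Lemma A.2 gives

$$\operatorname{Ent}\big(F_{Y+Z}(z-X)\big)\le\int\operatorname{Ent}\big(F_Z(z-y-X)\big)\,dF_Y(y).$$

Integrate over $z$. By Tonelli's theorem and translation invariance, the right side becomes $\int\operatorname{Ent}(F_Z(z-X))\,dz$. Thus (6) gives (3).

Because $b$ is positive and concave,

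$$b(\gamma)\ge\frac{1-\gamma}{1-\beta}\,b(\beta)\quad\text{for }0<\beta<\gamma<1. \tag{10}$$

So $\varphi$ grows at most logarithmically near $1$ and is square integrable. Then $\mathcal R$ is continuous on $\mathcal L^2$, and truncation of $X,Y,Z$ yields (i).

It remains to derive (iii) from (ii). Let $D$ be the set of points in $(0,1)$ at which $\varphi$ has a finite derivative. It has full measure because $\varphi$ is monotone. At each $p\in D$, the function $\Phi$ has a second-order Taylor expansion. Consequently, for every fixed compact interval $K$ of length $|K|$,

$$J(p+\tau K)=\tfrac18\tau^2\varphi'(p)|K|^2+o(\tau^2)\quad\text{as }\tau\searrow0. \tag{11}$$

First, we show that $\varphi$ is locally absolutely continuous. Take any $p\in(0,1)$. Choose $p_0<p<p_1$ with $p_0,p_1\in D$, and write $p=\eta p_0+(1-\eta)p_1$. For small $\tau$, apply (9) to the chain

$$\{0\},\quad[p_0-\tau,p_0+\tau],\quad[p_1-\tau,p_1+\tau],\quad\{1\}.$$

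Together with (11), this gives $J([p-\tau,p+\tau])=O(\tau^2)$. On the other hand,

$$J([p-\tau,p+\tau])=\frac12\int_0^\tau[\varphi(p+x)-\varphi(p-x)]\,dx\ge\frac\tau4\big[\varphi(p+\tau/2)-\varphi(p-\tau/2)\big].$$

The measure $d\varphi$ thus has a finite upper symmetric derivative at every point of $(0,1)$. A singular measure has infinite symmetric derivative almost everywhere with respect to itself [19, Theorem 7.15]. Hence $d\varphi$ has no singular part.

Second, we isolate a single link of a chain. Let $p_0<p<p_1$ all lie in $D$, with $\eta$ as before. Fix $w_0,w_1\ge0$ and a positive integer $N$. Choose compact intervals $K_0,\dots,K_{2N+1}$, laid end to end from left to right, with

$$|K_k|=\begin{cases}w_0k/N&\text{if }0\le k\le N,\\ w_1(2N+1-k)/N&\text{if }N+1\le k\le2N+1.\end{cases}$$

Put $I_k=p_0+\tau K_k$ for $k\le N$ and $I_k=p_1+\tau K_k$ for $k>N$. For small $\tau$, these intervals satisfy the hypotheses of Proposition 3.1.

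The interval $\eta I_{k-1}+(1-\eta)I_k$ is $\tau(\eta K_{k-1}+(1-\eta)K_k)$ translated by $p_0$ if $k\le N$, by $p$ if $k=N+1$, and by $p_1$ otherwise. So (11) applies to every term in (9). Multiply (9) by $8/\tau^2$ and let $\tau\searrow0$. For the $2N$ terms with $k\ne N+1$, use

$$\eta x^2+(1-\eta)y^2-(\eta x+(1-\eta)y)^2=\eta(1-\eta)(x-y)^2.$$

The result is

$$\begin{aligned}\varphi'(p)\big(\eta w_0+(1-\eta)w_1\big)^2\le{}&\eta\varphi'(p_0)w_0^2+(1-\eta)\varphi'(p_1)w_1^2\\&+\frac{\eta(1-\eta)}N\big[\varphi'(p_0)w_0^2+\varphi'(p_1)w_1^2\big].\end{aligned}$$

Letting $N\to\infty$, we obtain

$$\varphi'(p)\big(\eta w_0+(1-\eta)w_1\big)^2\le\eta\varphi'(p_0)w_0^2+(1-\eta)\varphi'(p_1)w_1^2. \tag{12}$$

Third, we read off the shape of $\varphi$. Suppose that $\varphi'$ vanishes at some point of $D$. Use that point as $p_0$ in (12) with $(w_0,w_1)=(1,0)$, and then as $p_1$ with $(w_0,w_1)=(0,1)$. It follows that $\varphi'=0$ throughout $D$, so $\varphi\equiv1$ by absolute continuity.

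Otherwise, $b=1/\varphi'$ is positive and finite on $D$. The choice $w_i=b(p_i)$ in (12) gives

$$b(p)\ge\eta b(p_0)+(1-\eta)b(p_1).$$

Thus $b$ is concave on the dense set $D$. It is therefore Lipschitz on the part of $D$ in any compact subinterval, and it extends to a positive concave function on $(0,1)$. Since $\varphi$ is locally absolutely continuous and $\varphi'$ agrees almost everywhere with the continuous function $1/b$, we have (iii). □

The criterion is easy to apply. It excludes $\mathcal R_\alpha$ and $\bar{\mathcal R}_\alpha$ for $\alpha>0$, and every finite mixture of first-order superquantiles except the expectation. It excludes the proportional hazards profiles $r(1-\beta)^{r-1}$ for all $r\in(0,1)$. The expected maximum of $k$ independent copies of a loss has profile $k\beta^{k-1}$, so it passes for $k=2$ and fails for $k\ge3$.

The measure $\bar{\mathcal R}_0$ passes, with $b(\beta)=1-\beta$. It is also extremal.

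**3.3 Theorem** (maximality of the second-order superquantile). *The measure $\bar{\mathcal R}_0$ has diminishing marginal risk. Every mixed superquantile measure $\mathcal R$ with diminishing marginal risk satisfies*

$$\mathcal R(X)\le\bar{\mathcal R}_0(X)\quad\text{for all }X\in\mathcal L^2.$$

*If equality holds for one nonconstant $X$, then $\mathcal R=\bar{\mathcal R}_0$.*

**Proof.** The first assertion was just noted. By Theorem 3.2, the restriction of $\lambda$ to $(0,1)$ is zero or has density $(1-\beta)/b(\beta)$. This density is nonincreasing by (10). Hence $G(\beta)=\lambda([0,\beta])$ is concave on $[0,1)$, with $G(0)\ge0$ and $G(\beta)\to1$ as $\beta\nearrow1$. Either $G(\beta)=\beta$ throughout, which means $\mathcal R=\bar{\mathcal R}_0$, or $G(\beta)>\beta$ throughout $(0,1)$.

The function $\bar q_X$ is continuous and nondecreasing on $[0,1)$, and it is nonconstant when $X$ is. Tonelli's theorem gives

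$$\bar{\mathcal R}_0(X)-\mathcal R(X)=\int_{(0,1)}\big(G(\beta)-\beta\big)\,d\bar q_X(\beta),$$

and both conclusions follow. □

Within the mixed superquantile class, diminishing marginal risk therefore limits how cautious one can be. The standard exponential distribution has variance one, so the Cauchy–Schwarz inequality gives $\bar{\mathcal R}_0(X)\le E[X]+\sigma(X)$. No such measure can charge more than one standard deviation above the mean.

The two theorems also cover profiles that are not assumed to be monotone. A related conclusion is reached in [10] from comparisons of weighted sums of independent, identically distributed losses.

**3.4 Proposition** (automatic monotonicity of the profile). *Let $\varphi$ be any probability density on $(0,1)$, and let $\mathcal R(X)=\int_0^1q_X(\beta)\varphi(\beta)\,d\beta$ for bounded $X$. If (3) holds for all bounded independent $X,Y,Z$, then $\mathcal R$ is the restriction of a mixed superquantile measure.*

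**Proof.** The proofs of Proposition 2.3 and Lemma A.1 do not use monotonicity of $\varphi$. Given a closed interval $I\subset[0,1]$, take $X$ and $Z$ as in the proof of Proposition 3.1 for the chain $\{0\},I,\{1\}$. Let $Y$ be uniform on $\{1,\dots,L\}$. All atoms of $Y+Z$ have mass at most $1/L$. As $L\to\infty$, the sum in (7) therefore tends to $0$ for $Y+Z$ and to $J(I)$ for $Z$. By (3), $J(I)\ge0$. The continuous function $\Phi$ is thus convex, so $\varphi$ is nondecreasing up to a null set. □

For $\bar{\mathcal R}_0$, the slack in (3) has an exact expression. It measures the dependence between two losses that is created by learning that the total is large.

**3.5 Proposition** (slack at level zero). *Let $X,Y,Z$ be bounded and independent, and let $T=X+Y+Z$. Let $\mathcal I(z)$ be the mutual information of $X$ and $Y$ conditional on the event $\{T>z\}$, taken to be zero if that event is null. Then*

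$$\bar{\mathcal R}_0(X+Z)+\bar{\mathcal R}_0(Y+Z)-\bar{\mathcal R}_0(T)-\bar{\mathcal R}_0(Z)=\int_{\mathbb R}S_T(z)\,\mathcal I(z)\,dz.$$

**Proof.** Put $\psi(s)=s\log s$, with $\psi(0)=0$. Here $\Phi(\beta)=\beta+\psi(1-\beta)$, so (8) gives

$$\bar{\mathcal R}_0(W)-E[W]=-\int_{\mathbb R}\psi(S_W(z))\,dz,$$

which is the cumulative residual entropy of [15]. Given $T>z$, the pair $(X,Y)$ has density $S_Z(z-x-y)/S_T(z)$ relative to its unconditional distribution. The marginal densities are $S_{Y+Z}(z-x)/S_T(z)$ and $S_{X+Z}(z-y)/S_T(z)$. Therefore

$$S_T(z)\mathcal I(z)=E\big[\psi(S_Z(z-X-Y))-\psi(S_{Y+Z}(z-X))-\psi(S_{X+Z}(z-Y))\big]+\psi(S_T(z)).$$

Integrate over $z$ and note that the four means cancel. □

## 4 Losses with Increasing Failure Rate

By Theorem 3.2, levels $\alpha>0$ require some restriction on the losses. A random variable has *increasing failure rate* (IFR) if its survival function is log-concave on $\mathbb R$. This class is strictly larger than the log-concave class. For example, it allows densities with many modes, and an atom at the largest value, as produced by a policy limit. Sums of independent IFR variables are IFR [2].[^1]

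[^1]: The result is often stated for variables bounded below. The general case follows by conditioning each summand to exceed $-n$ and letting $n\to\infty$, since both operations preserve IFR.

We begin with a known fact about the excess wealth order (see [21, Section 3.C]), stated in the form that we need.

**4.1 Proposition** (monotonicity in the level). *Let $X,Z\in\mathcal L^2$ be independent, and let $Z$ be IFR with a positive density on $\mathbb R$. Then $\delta(\beta)=\bar q_{X+Z}(\beta)-\bar q_Z(\beta)$ is nondecreasing on $[0,1)$.*

**Proof.** We have $\Pi_{X+Z}(z)=E[\Pi_Z(z-X)]$ and $\Pi_Z(z-x)-\Pi_Z(z)=\int_0^xS_Z(z-t)\,dt$. Hence (4) gives

$$\delta(F_Z(z))=\min_{c\in\mathbb R}\Big\{c+E\Big[\int_0^{X-c}\frac{S_Z(z-t)}{S_Z(z)}\,dt\Big]\Big\}.$$

By log-concavity, the ratio is nondecreasing in $z$ for $t>0$ and nonincreasing for $t<0$. The oriented integral is thus nondecreasing in $z$ for either sign of $X-c$, and so is the minimum. Since $F_Z$ maps $\mathbb R$ increasingly onto $(0,1)$ and $\delta$ is continuous at $0$, the claim follows. □

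**4.2 Theorem** (second-order superquantiles at every level). *Let $X,Y,Z\in\mathcal L^2$ be independent. Suppose that $Z$ and $X+Z$ are IFR, as is the case when $X$ and $Z$ are. Then (3) holds for $\bar{\mathcal R}_\alpha$ at every $\alpha\in[0,1)$.*

**Proof.** Adding a small independent normal variable to $Z$ preserves the hypotheses, and $\bar{\mathcal R}_\alpha$ is continuous on $\mathcal L^2$. We may therefore assume that $Z$, $W=X+Z$, $Z+Y$ and $W+Y$ have positive continuous densities. We denote densities by $f$. The failure rate $h=f_W/S_W$ is nondecreasing. Put

$$\delta=\bar q_W-\bar q_Z,\qquad\delta^Y=\bar q_{W+Y}-\bar q_{Z+Y},\qquad\kappa=\delta(\alpha),$$

$$k(w)=\big(\delta(F_W(w))-\kappa\big)_+,\qquad k^Y(w)=\big(\delta^Y(F_{W+Y}(w))-\kappa\big)_+.$$

By Proposition 4.1, $k$ is nondecreasing.

At the level $\beta=F_W(w)$, formula (4) gives

$$\bar q_W(\beta)=w+\frac{\Pi_W(w)}{S_W(w)},\qquad\bar q_Z(\beta)=\min_c\Big\{w-c+\frac{\Pi_Z(w-c)}{S_W(w)}\Big\}.$$

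It follows that

$$S_W(w)k(w)=\Big(\max_c\big\{(c-\kappa)S_W(w)+\Pi_W(w)-\Pi_Z(w-c)\big\}\Big)_+.$$

The same identity holds with $W+Y$, $Z+Y$, $k^Y$ in place of $W$, $Z$, $k$. The expression in braces for the latter is obtained from the one displayed by replacing $w$ with $w-Y$ and taking the expectation. Therefore

$$S_{W+Y}(w)\,k^Y(w)\le E\big[(S_Wk)(w-Y)\big]. \tag{13}$$

For fixed $w$, let $\tilde E$ denote expectation after reweighting by the probability density $S_W(w-Y)/S_{W+Y}(w)$. Then (13) says that $k^Y(w)\le\tilde E[k(w-Y)]$. Also, $f_{W+Y}(w)=S_{W+Y}(w)\tilde E[h(w-Y)]$. The functions $h$ and $k$ are both nonnegative and nondecreasing, so Chebyshev's association inequality yields

$$\begin{aligned}f_{W+Y}(w)k^Y(w)&\le S_{W+Y}(w)\,\tilde E[h(w-Y)]\,\tilde E[k(w-Y)]\\&\le S_{W+Y}(w)\,\tilde E[(hk)(w-Y)]=E\big[(f_Wk)(w-Y)\big].\end{aligned}$$

Integration over $w$ gives the second inequality in

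$$\int_\alpha^1(\delta^Y-\kappa)\,d\beta\le\int_0^1(\delta^Y-\kappa)_+\,d\beta\le\int_0^1(\delta-\kappa)_+\,d\beta=\int_\alpha^1(\delta-\kappa)\,d\beta.$$

The final equality holds because $\delta$ is nondecreasing and $\kappa=\delta(\alpha)$. In view of (1), this is (3). □

The conclusion passes to mixtures of second-order superquantiles. We show next that, apart from a multiple of the expectation, these are the only finite-valued mixed superquantile measures of the upper tail for which it holds.

**4.3 Theorem** (characterization of second-order mixtures). *Let $\mathcal R$ be a mixed superquantile measure that is finite on $\mathcal L^2$ and has $\lambda((0,\alpha_0))=0$ for some $\alpha_0\in(0,1)$. The following are equivalent.*

(i) *Inequality (3) holds for all independent IFR variables $X,Y,Z\in\mathcal L^2$.*

(ii) *The restriction of $\lambda$ to $(0,1)$ has a nondecreasing density.*

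(iii) *There is a nonnegative measure $\mu$ on $(0,1)$ such that*

$$\mathcal R(X)=\lambda(\{0\})E[X]+\int_{(0,1)}\bar{\mathcal R}_\alpha(X)\,d\mu(\alpha)\quad\text{for all }X\in\mathcal L^2. \tag{14}$$

**Proof.** Under (ii), let $\ell$ be the right-continuous version of the density, which vanishes near $0$. Fubini's theorem gives (14) with $d\mu(\alpha)=(1-\alpha)\,d\ell(\alpha)$. Theorem 4.2 shows that (iii) implies (i).

Assume (i). The expectation is additive, so (3) also holds for IFR variables with $\mathcal R$ replaced by

$$\mathcal R'=\int_{[\alpha_0,1)}\mathcal R_\beta\,d\lambda(\beta).$$

We find a case of equality and then perturb it.

First, let $Z_0$ be standard exponential. Let $X$ and $Y$ be uniform on $[0,a_1]$ and $[0,a_2]$, where $a_1,a_2>0$ and $a_1+a_2\le-\log(1-\alpha_0)$, and take the three variables independent. All are IFR. Let $V$ be any of $0$, $X$, $Y$, $X+Y$, and put $m_V=\log E[e^V]\ge0$.

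For $\beta\ge\alpha_0$ and $r=-\log(1-\beta)$, we have $r+m_V-V\ge0$. Thus

$$P(Z_0+V>r+m_V\mid X,Y)=(1-\beta)e^{V-m_V}. \tag{15}$$

This event has probability $1-\beta$. Lack of memory then gives $\mathcal R_\beta(Z_0+V)=r+m_V+1$. Since $m_{X+Y}=m_X+m_Y$, the triple $X,Y,Z_0$ gives equality in (3).

Second, fix $t>0$ and put $\theta=e^{-t}$. For $\varepsilon\in(0,1)$, let

$$Z_\varepsilon=Z_0-\varepsilon(Z_0-t)_+.$$

Its failure rate is $1$ on $(0,t)$ and $1/(1-\varepsilon)$ afterwards, so it is IFR. At a continuously distributed $W$, the only risk identifier of $\mathcal R_\beta$ is $(1-\beta)^{-1}1_{\{W>q_W(\beta)\}}$ [17, Proposition 3.4]. The risk identifiers are the subgradients of this continuous convex functional. Hence

$$\frac{d}{d\varepsilon}\Big|_{0+}\mathcal R_\beta(Z_\varepsilon+V)=-E\big[(Z_0-t)_+\,\big|\,Z_0+V>r+m_V\big]. \tag{16}$$

For $x\ge0$, we have $E[(Z_0-t)_+\mid Z_0>x]=\chi(e^{x-t})$, where

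$$\chi(u)=\begin{cases}u&\text{if }0<u\le1,\\1+\log u&\text{if }u>1.\end{cases}$$

Let $A_V$ have the distribution of $e^{m_V-V}$ after reweighting by the density $e^{V-m_V}$. Then $E[A_V]=1$. The reweighting keeps $X$ and $Y$ independent, so $A_{X+Y}$ is distributed as a product $A_XA_Y$ of independent factors. By (15), the right side of (16) equals $-E[\chi(\theta A_V/(1-\beta))]$.

By sublinearity and monotonicity, the difference quotients in (16) are bounded in absolute value by $\mathcal R_\beta(Z_0)=1-\log(1-\beta)$. This bound is $\lambda$-integrable because $\mathcal R(Z_0)<\infty$. For the same reason,

$$\Gamma(\theta)=\int_{[\alpha_0,1)}\chi\Big(\frac\theta{1-\beta}\Big)\,d\lambda(\beta)$$

is finite for every $\theta>0$. Dominated convergence shows that the right derivative of $\mathcal R'(Z_\varepsilon+V)$ at $\varepsilon=0$ is $-E[\Gamma(\theta A_V)]$. Since (3) holds for $\varepsilon>0$, with equality at $\varepsilon=0$, we obtain

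$$E\big[\Gamma(\theta A_XA_Y)-\Gamma(\theta A_X)-\Gamma(\theta A_Y)+\Gamma(\theta)\big]\ge0\quad\text{for all }\theta\in(0,1). \tag{17}$$

Third, we let $X$ and $Y$ become small. For $\theta\in(0,1)$, put $\Lambda(\theta)=\lambda((1-\theta,1))$, which is left-continuous. The derivative

$$\Gamma'(\theta)=\int_{[\alpha_0,1)}\min\Big\{\frac1{1-\beta},\frac1\theta\Big\}\,d\lambda(\beta)$$

is locally Lipschitz, and $\theta^2\Gamma''(\theta)=-\Lambda(\theta)$ for almost every $\theta\in(0,1)$.

Let $B$ have a smooth density with compact support in $(1-\rho,1)$, where $0<\rho<1$. The function $\Gamma_B(\theta)=E[\Gamma(\theta B)]$ is smooth on $(0,\infty)$ and also satisfies (17). Put $g(\theta)=\theta^2\Gamma_B''(\theta)$, so that

$$g(\theta)=-E[\Lambda(\theta B)]\quad\text{for }\theta\in(0,1).$$

As $a_1\searrow0$, the variable $A_X$ has mean one and tends uniformly to one. Divide (17) for $\Gamma_B$ by $\operatorname{Var}(A_X)/2$. Taylor's formula gives, in the limit,

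$$E[g(\theta A_Y)]-g(\theta)\ge0.$$

The same argument with $a_2\searrow0$ gives $g''\ge0$ on $(0,1)$. Thus $\theta\mapsto E[\Lambda(\theta B)]$ is concave there. Letting $\rho\searrow0$ and using left-continuity, we find that $\Lambda$ is concave on $(0,1)$. This is (ii). □

In particular, every first-order superquantile $\mathcal R_\alpha$ with $\alpha>0$ violates (3) for some independent IFR losses. So does every finite mixture of first-order superquantiles other than the expectation.

The assumption on $\lambda$ near zero cannot be dropped. The expected maximum of two independent copies has the decreasing weighting density $2(1-\beta)$, yet it satisfies (3) for all independent losses by Theorem 3.2. We do not characterize the IFR case for weighting measures that charge every interval $(0,\alpha_0)$.

## 5 Applications to Allocation and Selection

Consider losses $X_1,\dots,X_n$ indexed by $N=\{1,\dots,n\}$, and let

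$$c(I)=\mathcal R\Big(\sum_{i\in I}X_i\Big)\quad\text{for }I\subset N.$$

An allocation $x\in\mathbb R^n$ of the total $c(N)$ lies in the *core* if $\sum_{i\in I}x_i\le c(I)$ for every $I$. An *incremental allocation* admits the members in some order and charges each the resulting increase in $c$. The *Shapley value* is the average of the $n!$ incremental allocations.

**5.1 Corollary** (stability of incremental allocations). *Let $\mathcal R$ be a mixed superquantile measure that is finite on $\mathcal L^2$.*

(i) *All incremental allocations lie in the core, for every finite family of independent losses in $\mathcal L^2$, if and only if the identifier distribution is log-concave. The largest such measure is $\bar{\mathcal R}_0$.*

(ii) *Suppose that $\lambda((0,\alpha_0))=0$ for some $\alpha_0\in(0,1)$. All incremental allocations lie in the core, for every finite family of independent IFR losses in $\mathcal L^2$, if and only if $\mathcal R$ has the form (14).*

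*When the conditions in (i) or (ii) hold, $c$ is submodular and the Shapley value lies in the core for the corresponding families.*

**Proof.** By the theorems of Shapley [22] and Ichiishi [9], all incremental allocations lie in the core exactly when $c$ is submodular. Submodularity is equivalent to

$$c(I\cup\{i,j\})+c(I)\le c(I\cup\{i\})+c(I\cup\{j\})\quad\text{for distinct }i,j\notin I.$$

This is (3) with $X=X_i$, $Y=X_j$ and $Z=\sum_{k\in I}X_k$, and $Z$ is IFR when its summands are. Conversely, every instance of (3) arises from a family of three losses. Apply Theorems 3.2, 3.3 and 4.3. The assertion about the Shapley value follows because the core is convex. □

For first-order superquantiles, even the Shapley value can leave the core. Let $\alpha>1/2$ and $s=1-\alpha$. Take independent Bernoulli losses $X_1,X_2,X_3$ with means $s$, $s$ and $1/2$. Under $\mathcal R_\alpha$, each loss alone costs $1$, while

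$$c(\{1,2\})=1+s,\qquad c(\{1,3\})=c(\{2,3\})=\tfrac32,\qquad c(N)=2+\tfrac s2.$$

The Shapley value charges the third member $(5-s)/6$. The first two together pay $(7+4s)/6$, which exceeds the amount $1+s$ that they would need on their own.

Submodularity also helps in deciding which losses to accept. If accepting $X_i$ earns a premium $r_i$, the problem is to

$$\text{minimize }\ c(I)-\sum_{i\in I}r_i\ \text{ over }I\subset N.$$

Under the conditions of either part of Corollary 5.1, the objective is submodular. It can then be minimized exactly with a number of evaluations of $c$ and arithmetic operations that is polynomial in $n$ [20]. This covers $\bar{\mathcal R}_0$ for all independent losses in $\mathcal L^2$, and every $\bar{\mathcal R}_\alpha$ when those losses are IFR.

## A Appendix

The first lemma shows that small atoms contribute negligibly to (7).

**A.1 Lemma** *Let $\varphi$ be integrable on $(0,1)$. As $\varepsilon\searrow0$, the sum $\sum_I|J(I)|$ tends to zero uniformly over finite families of nonoverlapping intervals in $[0,1]$ of length at most $\varepsilon$.*

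**Proof.** If $I^-$ and $I^+$ are the left and right halves of $I$, then $J(I)=\frac12\big(\int_{I^+}\varphi-\int_{I^-}\varphi\big)$. Let $\tilde\varphi$ be continuous on $[0,1]$, with modulus of continuity $\omega$. Then

$$\sum_I|J(I)|\le\tfrac12\|\varphi-\tilde\varphi\|_1+\tfrac14\omega(\varepsilon).$$

Let $\varepsilon\searrow0$ and use the density of continuous functions in $L^1(0,1)$. □

The next lemma is the convexity of $\Phi$-entropies; see [4], [12, Lemma 4] and [5, Proposition 4]. We include a proof that covers our endpoint conditions.

**A.2 Lemma** *Let $\Phi$ be continuous on $[0,1]$, with $\Phi''=1/b$ on $(0,1)$ for a positive concave function $b$. For every measurable $v:\mathbb R^2\to[0,1]$, random variable $X$ and probability measure $\nu$ on $\mathbb R$,*

$$\operatorname{Ent}\Big(\int v(X,y)\,d\nu(y)\Big)\le\int\operatorname{Ent}\big(v(X,y)\big)\,d\nu(y).$$

**Proof.** Replacing $v$ by $\varepsilon+(1-2\varepsilon)v$ and using uniform continuity of $\Phi$, we may assume that $v$ takes values in $[\varepsilon,1-\varepsilon]$. For $V$ with values in that interval, Taylor's formula gives

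$$\operatorname{Ent}(V)=\int_0^1(1-t)\,E\Big[\frac{(V-E[V])^2}{b\big((1-t)E[V]+tV\big)}\Big]\,dt.$$

The function $(x,u)\mapsto x^2/u$ is convex on $\mathbb R\times(0,\infty)$ and nonincreasing in $u$. Hence $(x,s)\mapsto x^2/b(s)$ is convex. Both of its arguments in the formula are linear in $V$, so Jensen's inequality with respect to $\nu$ gives the result. □

The last lemma is a standard description of log-concavity on the line; see [3].

**A.3 Lemma** *Conditions (iii) and (iv) of Theorem 3.2 are equivalent.*

**Proof.** The profile $\varphi$ is the quantile function of the identifier distribution, and $\varphi\equiv1$ corresponds to a point mass. In the remaining case, either condition implies that the distribution has a density $f$ that is positive and continuous on the interior of its supporting interval. Then $\varphi$ is continuously differentiable, and $b=1/\varphi'$ equals $f\circ\varphi$. The chain rule for right derivatives gives

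$$b'_+(\beta)=(\log f)'_+(\varphi(\beta))$$

whenever either side exists. A continuous function on an open interval is concave exactly when it has a finite nonincreasing right derivative. Since $\varphi$ is increasing, $b$ is concave if and only if $\log f$ is. □
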